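\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\p}{\partial}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Exponential Expansion and Regularity of the Value Function for Exploratory Dividend Optimization with Two Hidden Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the entropy-regularized dividend problem with a bounded payout rate and a hidden two-state Markov regime. Gao, Lv and He state that its value function is a classical solution of the Hamilton--Jacobi--Bellman (HJB) equation built from two exponentials in the surplus. We show that this formula is not exact and prove a replacement. For all parameters, the value function is the unique bounded Lipschitz solution that vanishes at ruin and is semiconvex in the surplus, and the Gibbs policy of its right derivative is optimal. The value and this derivative have complete exponential asymptotic expansions for large surplus, with coefficients that solve linear ordinary differential equations (ODEs). Unless the value is identically zero, the expansion never terminates. The value function is concave in the surplus and infinitely differentiable under two conditions: an ordering of the discount rates and a lower bound on the smaller drift. If either condition is omitted, it can fail to be differentiable, even with positive drifts.
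\end{abstract}

\noindent\textbf{Keywords:} Optimal dividend problem, Regime switching, Partial information, Entropy regularization, Degenerate HJB equation, Asymptotic expansion

\noindent\textbf{AMS classification:} 93E20, 93E11, 35H10, 91G05

\section{Introduction}

The dividend problem of \cite{DF} asks how a firm should distribute its surplus so as to maximize the expected discounted payments before ruin. For a Brownian surplus and a capped payout rate, \cite{AT} showed that a threshold policy is optimal, and \cite{SC} treated coefficients modulated by an observed Markov chain. In both models the HJB equation reduces to linear ODEs, and the value function is assembled from finitely many exponentials.

When the regime is hidden, the Wonham filter \cite{W} becomes a second state variable. One Brownian motion drives both variables, so the HJB equation is degenerate. For bounded rates, \cite{LST} (unknown constant drift) and \cite{Sz} (hidden Markov drift) characterized the value function as a viscosity solution, and \cite{Sz} noted that the degeneracy puts smoothness in doubt. For singular dividends and a constant two-valued drift, \cite{DA} obtained a strong solution through optimal stopping.

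The exploratory framework of \cite{WZZ} randomizes the control and rewards its entropy. Its HJB equation has classical solutions in the uniformly elliptic settings of \cite{TZZ} and \cite{DWYZ}; the latter allows absorption. The framework was applied to dividends with one regime in \cite{BGM} and \cite{HZ}. The work closest to ours is that of Gao, Lv and He \cite{GLH}, who formulated the exploratory problem with two hidden regimes. Their main result, Theorem 4.2, states that the value at surplus $x$ and belief $p$ is
\begin{equation}\label{ansatz}
g_1(p)(1-e^{-\kappa_1x})+g_2(p)(1-e^{-\kappa_2x}),
\end{equation}
under a condition ensuring positive exponents, and that the associated Gibbs policy is optimal. The derivation linearizes the Hamiltonian and imposes one identity only on average over $p$. The resulting function is an approximation, to which their verification theorem does not apply. To our knowledge, the exact structure and the smoothness of the value function have remained open.

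In this paper we correct and extend that theorem in three steps. First, for all parameters, we characterize the value function and all optimal controls (Theorem \ref{thm:ver}). Second, again for all parameters, we replace \eqref{ansatz} by an asymptotic expansion to every exponential order, uniform in the belief (Theorem \ref{thm:main}). Except when the value vanishes identically, infinitely many terms are nonzero, so no finite exponential sum is exact. Third, we prove $C^\infty$ regularity under two explicit conditions (Theorem \ref{thm:smooth}), and show that omitting either one allows kinks (Theorem \ref{thm:kink}). Thus entropy regularization does not always produce a classical solution under partial information.

Several of our tools have known origins. The change of variables that isolates the noisy direction is common in problems with an unknown drift, see \cite{DA}. Here it leads to a forward-backward parabolic equation, a class studied in \cite{DMR}. Expansions indexed by the additive semigroup generated by a spectrum appear in the work of Foias and Saut \cite{FS} on the Navier--Stokes equations. Our gradient estimate is a pointwise version of the hypocoercive functionals of \cite{He,Vi}, and the concavity proof uses a multi-point maximum principle in the spirit of \cite{Ko}.

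Section \ref{s2} sets up the problem and gives the verification theorem. Section \ref{s3} presents the expansion, and Section \ref{s4} the regularity results. The proofs are collected in Appendix \ref{app}.

\section{Exploratory optimal dividend problem under partial observation}\label{s2}

\subsection{Problem formulation}

We use the filtered model of \cite{GLH}. The volatility $\sigma$, the cap $a$, the temperature $\lambda$, the discount rates $\delta_1,\delta_2$ and the switching rates $q_{12},q_{21}$ are positive. The drifts are distinct real numbers, labelled so that $\mu_1>\mu_2$. Put $\beta=(\mu_1-\mu_2)/\sigma^2$, $\bar\mu=(\mu_1+\mu_2)/2$, $\delta_*=\delta_1\wedge\delta_2$, and
\begin{align*}
s(p)&=\beta p(1-p), & B(p)&=q_{21}(1-p)-q_{12}p,\\
C(p)&=\delta_1p+\delta_2(1-p), & D(p)&=\mu_1p+\mu_2(1-p).
\end{align*}
A probability density $\pi$ on $[0,a]$ has mean $b(\pi)=\int_0^a u\pi(u)\dd u$ and regularized reward $R(\pi)=\int_0^a(u-\lambda\ln\pi(u))\pi(u)\dd u$. A control is a progressively measurable process $(\pi_t)$ of such densities. With $W$ the innovation Brownian motion, the surplus and the belief satisfy
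\begin{equation}\label{sde}
\mathrm dX_t=\big(D(p_t)-b(\pi_t)\big)\dd t+\sigma\dd W_t,\qquad
\mathrm dp_t=B(p_t)\dd t+\sigma s(p_t)\dd W_t .
\end{equation}
The points $0$ and $1$ are entrance boundaries, so $p_t\in(0,1)$ for all $t>0$, from any $p_0\in[0,1]$. Let $\Lambda_t=\int_0^tC(p_r)\dd r$ and $\tau=\inf\{t:X_t\le0\}$. Terms discounted at an infinite time are zero. For $x\ge0$ and $p\in(0,1)$, define
\[
J(x,p;\pi)=\E_{x,p}\int_0^\tau e^{-\Lambda_t}R(\pi_t)\dd t,\qquad V(x,p)=\sup_\pi J(x,p;\pi).
\]

\subsection{Exploratory HJB equation and verification theorem}

For $w\in\R$, define the Hamiltonian and the Gibbs density by
\[
f(w)=\lambda\ln\int_0^ae^{u(1-w)/\lambda}\dd u,\qquad G_w(u)=e^{(u(1-w)-f(w))/\lambda}.
\]
Then $f'(w)=-b(G_w)$ increases from $-a$ to $0$, $f''>0$, and all derivatives of $f$ of positive order are bounded. With $\mathrm{KL}$ the relative entropy,
\begin{equation}\label{kl}
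f(w)+w\,b(\pi)-R(\pi)=\lambda\,\mathrm{KL}(\pi\,|\,G_w)\ge0 .
\end{equation}
We write $\bar u=-f'(0)$. Note that $f(0)$ has the sign of $a-\lambda\ln(1+1/\lambda)$. The HJB equation is
\begin{equation}\label{hjb}
\cL v+f(v_x)=0,\qquad v(0,\cdot)=0,
\end{equation}
where
\[
\cL=\tfrac{\sigma^2}2\big(\p_{xx}+2s\,\p_{xp}+s^2\p_{pp}\big)+D\p_x+B\p_p-C .
\]

\begin{definition}
A \emph{semiconvex solution} is a bounded Lipschitz function $v$ on $[0,\infty)\times(0,1)$ that satisfies \eqref{hjb}, and $v_{xx}\ge-K$ for some $K$, with derivatives taken in the sense of distributions.
\end{definition}

Such a function extends continuously to $p\in[0,1]$ and has a right derivative $v_x^+$ everywhere. The next theorem is proved in Appendix \ref{a:ver}.

\begin{theorem}[Verification theorem]\label{thm:ver}
For all parameters, the following hold.
\begin{enumerate}
\item[(i)] $V$ is the unique semiconvex solution of \eqref{hjb}.
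\item[(ii)] Every control satisfies
\begin{equation}\label{gap}
V(x,p)-J(x,p;\pi)=\lambda\,\E_{x,p}\int_0^\tau e^{-\Lambda_t}\,\mathrm{KL}\big(\pi_t\,|\,G_{V_x^+(X_t,p_t)}\big)\dd t .
\end{equation}
Hence $\pi$ is optimal if and only if $\pi_t=G_{V_x^+(X_t,p_t)}$ for almost all $t<\tau$, almost surely.
\item[(iii)] With this feedback, \eqref{sde} has a strong solution from every initial state. Moreover, $V$ is the supremum of $J$ over feedback controls with bounded reward for which \eqref{sde} has a unique strong solution.
\end{enumerate}
\end{theorem}

By (iii), $V$ coincides with the value function of \cite{GLH}, which is defined through feedback controls. By (i), $V\equiv0$ when $f(0)=0$.

\section{Solution to the exploratory HJB equation}\label{s3}

\subsection{Exponents and coefficient functions}

The value in the absence of ruin is
\[
g(p)=f(0)\,\E_p\int_0^\infty e^{-\Lambda_t}\dd t .
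\]
It is smooth on $[0,1]$ and solves $\cA g=-f(0)$, where $\cA=\frac{\sigma^2}2s^2\p_{pp}+B\p_p-C$; see Lemma \ref{lem:lin}. The linearization of \eqref{hjb} at $g$ is $\cL_0=\cL-\bar u\p_x$. We have $\cL_0(e^{-\kappa x}\phi(p))=e^{-\kappa x}\cA_\kappa\phi$, with
\[
\cA_\kappa\phi=\tfrac{\sigma^2}2s^2\phi''+(B-\kappa\sigma^2s)\phi'+\big(\tfrac{\sigma^2}2\kappa^2-\kappa(D-\bar u)-C\big)\phi .
\]
Let $\cK$ be the set of $\kappa>0$ for which $\cA_\kappa\phi=0$ has a nonzero solution $\phi_\kappa\in C^\infty[0,1]$. No values are prescribed at the endpoints. Let $\cE_\alpha$ be the space of functions $e^{-\alpha x}P(x,p)$, where $P$ is a polynomial in $x$ with coefficients in $C^\infty[0,1]$. The following proposition is proved in Appendix \ref{a:spec}.

\begin{proposition}\label{prop:spec}
\begin{enumerate}
\item[(i)] $\cK$ is nonempty and has finitely many points in each bounded interval. For $\kappa_1=\min\cK$, one can take $\phi_{\kappa_1}>0$ on $[0,1]$. Every other $\phi_\kappa$ changes sign.
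\item[(ii)] For each $\alpha>0$, the map $\cL_0:\cE_\alpha\to\cE_\alpha$ is onto. Its kernel is spanned by $e^{-\alpha x}\phi_\alpha$ if $\alpha\in\cK$, and is trivial otherwise.
\end{enumerate}
\end{proposition}

\subsection{Expansion of the value function}

Let $\Sigma$ be the set of nonempty finite sums of elements of $\cK$, with repetitions allowed. It also has finitely many points in each bounded interval. Inserting $g+\sum_{\alpha\in\Sigma}V_\alpha$ with $V_\alpha\in\cE_\alpha$ into \eqref{hjb} gives the recursion
\begin{equation}\label{rec}
\cL_0V_\alpha=-\sum_{n\ge2}\frac{f^{(n)}(0)}{n!}\sum_{\substack{\alpha_1,\dots,\alpha_n\in\Sigma\\ \alpha_1+\dots+\alpha_n=\alpha}}\p_xV_{\alpha_1}\cdots\p_xV_{\alpha_n}.
\end{equation}
The sum is finite and involves only indices $\alpha_i\le\alpha-\kappa_1$. Comparing powers of $x$ turns \eqref{rec} into a triangular system of linear ODEs with operator $\cA_\alpha$. Our main result follows; its proof is in Appendix \ref{a:main}.

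\begin{theorem}[Complete expansion]\label{thm:main}
For all parameters, there are functions $V_\alpha\in\cE_\alpha$, $\alpha\in\Sigma$, which satisfy \eqref{rec} and have the following property. For every $\gamma>0$ there is $K_\gamma$ such that, on $[0,\infty)\times(0,1)$,
\begin{equation}\label{exp}
\Big|V-g-\sum_{\alpha\le\gamma}V_\alpha\Big|+\Big|V_x^+-\sum_{\alpha\le\gamma}\p_xV_\alpha\Big|\le K_\gamma e^{-\gamma x}.
\end{equation}
If $f(0)\ne0$, then in addition:
\begin{enumerate}
\item[(i)] $V_{\kappa_1}=-Ae^{-\kappa_1x}\phi_{\kappa_1}(p)$, where the constant $A$ is nonzero and has the sign of $f(0)$.
\item[(ii)] Infinitely many $V_\alpha$ are nonzero. For all but countably many $p$, there is no half-line on which $V(\cdot,p)$ is a finite linear combination of functions $x^je^{-\kappa x}$ with integer $j\ge0$ and real $\kappa$.
\end{enumerate}
\end{theorem}

Part (ii) excludes \eqref{ansatz}, even with more terms or with exponents depending on $p$. Since $w\mapsto G_w$ is locally Lipschitz in the supremum norm, \eqref{exp} also determines the optimal policy up to $O(e^{-\gamma x})$.

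\begin{remark}
The expansion is asymptotic, and we do not claim that the series converges. The recursion leaves one constant free for each $\kappa\in\cK$. These constants are fixed by the condition at $x=0$, and the proof obtains them as limits, not in closed form.
\end{remark}

\begin{remark}
Suppose $\delta_1=\delta_2=\delta$, and put $\chi_i(\kappa)=\frac{\sigma^2}2\kappa^2-(\mu_i-\bar u)\kappa-\delta$. On functions $h_1p+h_2(1-p)$, the operator $\cA_\kappa$ acts as the matrix
$\left(\begin{smallmatrix}\chi_1-q_{12}&q_{12}\\ q_{21}&\chi_2-q_{21}\end{smallmatrix}\right)$.
Its top eigenvalue equals $-\delta$ at $\kappa=0$, tends to infinity with $\kappa$, and has a positive eigenvector. By Proposition \ref{prop:spec}(i), $\phi_{\kappa_1}$ is affine and $\kappa_1$ is the smallest positive root of the quartic equation $(\chi_1-q_{12})(\chi_2-q_{21})=q_{12}q_{21}$.
\end{remark}

\section{Regularity of the value function}\label{s4}

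\subsection{Classical solutions}

Recall that $\mu_1>\mu_2$. Consider the conditions
\[
\text{(H1)}\quad\delta_1\le\delta_2,\qquad\qquad
\text{(H2)}\quad\mu_2w+f(w)\ge0\ \text{ for all }w\ge0 .
\]
By \eqref{kl}, (H2) holds if some density has $b(\pi)\le\mu_2$ and $R(\pi)\ge0$. In words, some payout that the worse regime can sustain earns a nonnegative reward. This is true for small $\lambda$ whenever $\mu_2>0$. It is true for every $\lambda$ when $a\ge1$ and $\mu_2\ge1/2$, as the uniform density on $[0,1]$ shows. Both conditions hold for the benchmark parameters of \cite[Section 6]{GLH} with $a\in\{1,3\}$. The next theorem is proved in Appendix \ref{a:smooth}.

\begin{theorem}[Smoothness]\label{thm:smooth}
Under (H1) and (H2), $V\in C^\infty([0,\infty)\times(0,1))$ and $-K\le V_{xx}\le0$ for some $K$. In particular, $V$ is a classical solution of \eqref{hjb}, and \eqref{sde} has a unique strong solution up to ruin under the optimal feedback $G_{V_x}$.
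\end{theorem}

\subsection{Loss of differentiability}

We say that $V$ \emph{has a kink} if $V_x$ fails to exist at some point of $(0,\infty)\times(0,1)$. Neither condition can be omitted from Theorem \ref{thm:smooth}, as the following result shows. Its proof is in Appendix \ref{a:kink}.

\begin{theorem}[Kinks]\label{thm:kink}
\begin{enumerate}
\item[(i)] Fix $\sigma,a,\lambda$ and $\mu_1>\mu_2>0$ such that $\bar u>\bar\mu$ and some density has $b(\pi)<\mu_2$ and $R(\pi)>0$. Take $\delta_1$ large enough, then $\delta_2$ small enough, and then $q_{12},q_{21}$ small enough. Then (H2) holds and $V$ has a kink.
\item[(ii)] Fix $a,\lambda$ with $f(0)<0$, and $\mu_2\in(\bar u,a)$. Let $\mu_1=\mu_2+\sigma^{3/2}$ and $q_{12}=q_{21}=\sigma$. There are $\delta_1<\delta_2$, so that (H1) holds, such that $V$ has a kink for all small $\sigma$.
\end{enumerate}
\end{theorem}

Since $\bar u\to a$ as $\lambda\downarrow0$, part (i) applies to any positive drifts and any cap $a>\bar\mu$, once $\lambda$ is small. We do not classify all parameter sets for which $V$ is smooth.

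\appendix
\section{Proofs}\label{app}

Throughout, $K$ and $c_0$ are positive constants that may change from line to line.

\subsection{Coordinates and two linear lemmas}

Let $N=\p_x+s\p_p$, $y=\beta^{-1}\ln\frac p{1-p}$ and
\[
c(y)=\bar\mu-B/s=\bar\mu+\beta^{-1}\big(q_{12}(1+e^{\beta y})-q_{21}(1+e^{-\beta y})\big).
\]
Then $c'>0$ and $c(\pm\infty)=\pm\infty$. With $z=x-y$, direct computation gives
\begin{align}
\cL&=\tfrac{\sigma^2}2N^2+DN+(B-\bar\mu s)\p_p-C&&\text{in the variables }(x,p),\label{Lp}\\
&=\tfrac{\sigma^2}2(\p_x+\p_y)^2+D(\p_x+\p_y)-c\,\p_y-C&&\text{in the variables }(x,y),\label{Ly}\\
&=\cA+c\,\p_z,\quad \cA=\tfrac{\sigma^2}2\p_{yy}+(D-c)\p_y-C&&\text{in the variables }(z,y).\label{Lz}
\end{align}

A function on $H=\{(x,y):x\ge0\}$ is \emph{tame} if its absolute value is at most $K\cosh(My)$ for some $K,M$. Consider the operators
\begin{equation}\label{class}
L=\cL+\ep\p_{xx}+b_1\p_x+b_2\p_y-k,\qquad \ep\in[0,1],\quad|b_1|,|b_2|\le K_0,\quad k\ge0,
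\end{equation}
where $b_1,b_2,k$ are arbitrary functions. For $M>0$ we have $c(y)\tanh(My)\to\infty$ as $|y|\to\infty$. Since $C\ge\delta_*$, for each $M\ge0$ there is thus $K_M>0$ such that $\Phi_M=\cosh(My)+K_M$ satisfies $L\Phi_M\le-\cosh(My)$ for all these $L$.

\begin{lemma}\label{lem:cmp}
Let $L$ be as in \eqref{class}, and let $\varphi$ be $C^2$ for $x>0$.
\begin{enumerate}
\item[(i)] If $\max(\varphi,0)$ is tame, $\limsup\varphi\le0$ at each point of $\{x=0\}$, and $L\varphi\ge0$ on $\{\varphi>0\}$, then $\varphi\le0$.
\item[(ii)] If $\varphi\in C(H)$ is tame and $|L\varphi|,|\varphi(0,y)|\le\cosh(My)$, then $|\varphi|\le\Phi_M$. If also $\varphi(0,\cdot)=0$, then $|\varphi|\le(1-e^{-\theta x})\Phi_M$, with $\theta$ depending only on $M$, $K_0$ and the model.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For large $M$ and $K$, the function $\Theta=\Phi_M+x+K$ satisfies $L\Theta<0$, and $\varphi-r\Theta\to-\infty$ at infinity for each $r>0$. If $\varphi$ is positive somewhere, then $\varphi-r\Theta$ has a positive interior maximum for small $r$. At that point $L(\varphi-r\Theta)<0$, a contradiction.

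(ii) The first bound follows from (i). For any $\Phi=\Phi(y)$,
\begin{equation}\label{barrier}
L\big((1-e^{-\theta x})\Phi\big)=(1-e^{-\theta x})L\Phi+\theta e^{-\theta x}\big(-(\tfrac{\sigma^2}2+\ep)\theta\Phi+\sigma^2\Phi_y+(D+b_1)\Phi\big).
\end{equation}
For $\Phi=\Phi_M$ and large $\theta$, this is at most $-\cosh(My)$, so (i) applies again.
\end{proof}

Put $\omega(p)=\beta(q_{12}p^2+q_{21}(1-p)^2)$, which is positive on $[0,1]$. We use H\"ormander's theorem \cite{Ho} in the following form. If the smooth vector fields $N$ and $[N,Y]$ span the plane at each point of an open set, then distributional solutions of $(\frac{\sigma^2}2N^2+Y-C)\varphi=F$, with $C$ and $F$ smooth, are smooth there.

\begin{lemma}\label{lem:lin}
Let $u$ and $F$ be smooth on $[x_0,\infty)\times[0,1]$ and bounded with all their derivatives, with $0\le u\le a$ and $|sNu|\le\omega/2$. Let $\psi\in C[0,1]$. Let $X$ have drift $D-u(X,p)$, and let $T$ be its hitting time of $x_0$. Then
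\[
\varphi(x,p)=\E_{x,p}\Big[e^{-\Lambda_T}\psi(p_T)+\int_0^Te^{-\Lambda_t}F(X_t,p_t)\dd t\Big]
\]
is smooth on $(x_0,\infty)\times[0,1]$ and solves $(\cL-u\p_x)\varphi=-F$. If $F=0$, then $|\nabla\varphi|\le K\|\psi\|_\infty$ for $x\ge x_0+2r$, where $K$ depends only on $r>0$, a bound for $|\nabla u|$, and the model. Also $g\in C^\infty[0,1]$ and $\cA g=-f(0)$.
\end{lemma}

\begin{proof}
By \eqref{Lp}, $\cL-u\p_x=L^\circ-C$, where $L^\circ=\frac{\sigma^2}2N^2+Y$ and $Y=DN+(B-\bar\mu s)\p_p-u\p_x$. Since $sB'-s'B=-\omega$,
\begin{equation}\label{bracket}
[N,Y]=(ND-Nu)N-(\omega-sNu)\p_p .
\end{equation}
Extend the coefficients and $F$ to the plane, bounded with all derivatives and with $C\ge\delta_*/2$. Extend $\psi$ to a bounded continuous function. This does not change $\varphi$ for $p\in[0,1]$. The extended $\varphi$ is continuous, because $X$ crosses $x_0$ as soon as it reaches it. By the Markov property it solves the equation in distributions. By \eqref{bracket}, H\"ormander's theorem applies on a neighbourhood of $(x_0,\infty)\times[0,1]$. The same argument without stopping applies to $g$.

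Now let $F=0$, $n=N\varphi$ and $k=\varphi_p$. Fix $\bar x\ge x_0+2r$, and let $\chi(x)=1-(x-\bar x)^2/r^2$ for $|x-\bar x|\le r$. Set
\[
a_1=|\varphi|+|n|,\qquad a_2=\chi|Nn|,\qquad a_3=\chi^2|k|,\qquad a_4=\chi^3|Nk|.
\]
From \eqref{bracket} and $[\p_p,N]=s'\p_p$ we get
\[
L^\circ n=(\omega-sNu)k+O(a_1),\qquad L^\circ k=O(|Nk|+|k|+a_1).
\]
We also have $L^\circ(vw)=vL^\circ w+wL^\circ v+\sigma^2(Nv)(Nw)$ and $L^\circ\chi^j=O(\chi^{j-2})$. With Young's inequality, these give
\begin{align*}
L^\circ(\varphi^2)&\ge c_0a_1^2,\\
L^\circ(\chi^2n^2)&\ge c_0a_2^2-Ka_1(a_1+a_3),\\
L^\circ(\chi^4nk)&\ge c_0a_3^2-K(a_1+a_2)(a_1+a_3+a_4),\\
L^\circ(\chi^6k^2)&\ge c_0a_4^2-K(a_1^2+a_3^2).
\end{align*}
Let $\Gamma=K_2\varphi^2+K_1\chi^2n^2+\chi^4nk+\theta\chi^6k^2$. Choose $\theta$ small, then $K_1\ge1/\theta$ large, and then $K_2$ large. This gives $L^\circ\Gamma\ge c_0(a_1^2+a_3^2)$, which is positive wherever $\Gamma>0$.

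At a maximum of $\Gamma$ over $[\bar x-r,\bar x+r]\times[0,1]$ with $|x-\bar x|<r$, we have $L^\circ\Gamma\le0$. This includes $p\in\{0,1\}$, where $s=0$ and $B$ points inward. Hence a positive maximum lies where $\chi=0$, and $\Gamma\le K_2\|\psi\|_\infty^2$. At $x=\bar x$ we have $\Gamma\ge\frac12(K_1n^2+\theta k^2)$, which proves the bound.
\end{proof}

Fix $\eta>0$ so small that $(\cL+\ep\p_{xx}-u\p_x)e^{-2\eta x}\le0$ for all $\ep\in[0,1]$ and $u\in[0,a]$. The reverse inequality holds for $e^{-\theta_0x}$ with $\theta_0$ large. By It\^o's formula, under every control,
\begin{equation}\label{ruin}
e^{-\theta_0x}\le\E_{x,p}\,e^{-\Lambda_\tau}\le e^{-2\eta x}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:ver}}\label{a:ver}

\begin{proof}
\emph{Step 1: regularization.} For $\ep\in(0,1]$ consider, on $H$,
\begin{equation}\label{reg}
(\cL+\ep\p_{xx})v^\ep+f(v^\ep_x)=0,\qquad v^\ep(0,\cdot)=0 .
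\end{equation}
By \eqref{Ly}, the principal part is constant and positive definite. Also $f$ is Lipschitz and $C\ge\delta_*$. Standard elliptic theory \cite[Chapters 6, 9, 11]{GT} gives smooth solutions with zero boundary values on smooth bounded subdomains of $H$ that contain growing half-discs centred at the origin. These solutions are bounded by $|f(0)|/\delta_*$.

The coefficients and their derivatives are $O(\cosh\beta y)$. We apply local $W^{2,q}$ and Schauder estimates on discs and half-discs of radius comparable to $1/\cosh\beta y$, after rescaling. They bound each derivative by a constant times a power of $\cosh\beta y$. In the limit we get a bounded solution $v^\ep\in C^\infty(H)$ with tame derivatives. So far the constants depend on $\ep$.

\emph{Step 2: uniform estimates.} We claim that, with $K$ independent of $\ep$,
\begin{equation}\label{est}
|v^\ep|+|v_p^\ep|\le K(x\wedge1),\qquad|v^\ep-g|+|v_x^\ep|\le Ke^{-2\eta x},\qquad v^\ep_{xx}\ge-Ke^{-2\eta x}.
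\end{equation}
We omit the superscript and use Lemma \ref{lem:cmp} repeatedly. Write $f(v_x)=f(0)-\tilde uv_x$ with $0\le\tilde u\le a$, and put $\tilde L=\cL+\ep\p_{xx}-\tilde u\p_x$. Then $\tilde Lv=-f(0)$ and $\tilde L(v-g)=0$. This gives the bounds on $v$ and $v-g$, and shows that $f(0)v\ge0$.

Next put $L=\cL+\ep\p_{xx}+f'(v_x)\p_x$. Differentiation of \eqref{reg} gives
\begin{gather}
Lv_x=0,\qquad Lv_{xx}=-f''(v_x)v_{xx}^2,\label{dx}\\
\big(L+\sigma^2s'(p)N-(q_{12}+q_{21})\big)v_p=(\delta_1-\delta_2)v-(\mu_1-\mu_2)v_x .\label{dp}
\end{gather}
The bound on $v$ controls $v_x(0,\cdot)$. So \eqref{dx} gives the bound on $v_x$, and $f(0)v_x\ge0$. Since $v_p(0,\cdot)=0$, \eqref{dp} gives the bound on $v_p$, and hence on $v_{xp}(0,\cdot)$. At $x=0$, equation \eqref{reg} reads
\begin{equation}\label{bdry}
(\tfrac{\sigma^2}2+\ep)v_{xx}=-\sigma^2sv_{xp}-Dv_x-f(v_x).
\end{equation}
Thus $v_{xx}(0,\cdot)$ is bounded, and $Lv_{xx}\le0$ completes the proof of \eqref{est}.

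Along a subsequence, $v^\ep$ converges locally uniformly. By semiconvexity, the $x$-derivatives converge almost everywhere. The limit is a semiconvex solution satisfying \eqref{est}.

\emph{Step 3: a Dynkin formula.} Let $v$ be any semiconvex solution and $w=v_x^+$. Fix a smooth probability density $\zeta$ supported in $(0,1)$, and write $F^h(x,p)=\int F(x+hr,p)\zeta(r)\dd r$. The coefficients of $\cL$ do not depend on $x$, so $\cL v^h=-(f(w))^h$.

The right side is continuous, because by semiconvexity $p\mapsto w(\cdot,p)$ is continuous into $L^1_{\rm loc}$. All $x$-derivatives of $v^h$ are Lipschitz. The equation and its $x$-derivative show that $v^h_{pp}$ and $v^h_{xpp}$ are locally bounded. So $v^h_p$ and $v^h_{xp}$ are continuous, and the equation then gives $v^h\in C^2$.

As $h\downarrow0$, right continuity gives $v^h_x\to w$ and $(f(w))^h\to f(w)$ boundedly at \emph{every} point. Apply It\^o's formula to $v^h$ and let $h\downarrow0$. For every control and every stopping time $T\le\tau$, with $w_t=w(X_t,p_t)$,
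\begin{equation}\label{dynkin}
v(x,p)=\E_{x,p}\Big[e^{-\Lambda_T}v(X_T,p_T)+\int_0^Te^{-\Lambda_t}\big(f(w_t)+b(\pi_t)w_t\big)\dd t\Big].
\end{equation}
With $T=\tau$ and \eqref{kl}, this is \eqref{gap} with $v$ in place of $V$.

\emph{Step 4: the feedback.} Extend $w$ by $w(0,p)$ for $x<0$, and put $F=f'(w)$. For some $K_1$, the function $F+K_1x$ is nondecreasing and right-continuous in $x$. Hence
\[
F_h(x,p)=\int\big(F(x+hr,p)+K_1hr\big)\zeta(r)\dd r
\]
decreases to $F$ as $h\downarrow0$. It is Lipschitz in $x$, uniformly in $p$. As $F$ takes values in a compact subset of $(-a,0)$, we can write $F_h=f'(w_h)$ for small $h$, with $w_h$ uniformly bounded.

Under the feedback $G_{w_h}$, the process $X-\sigma W$ solves a pathwise ODE with Lipschitz right side. So there is a unique strong solution $X^h$, and it decreases to a limit $X$ as $h\downarrow0$. By right continuity, $F_h(X^h_t,p_t)\to F(X_t,p_t)$. Thus $X$ solves \eqref{sde} under $G_w$, and Step 3 gives $v=V$.

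Finally, $w_h(X_t^h,p_t)$ and $w(X_t^h,p_t)$ have the same limit. By \eqref{gap} and dominated convergence, $J(x,p;G_{w_h})\to V(x,p)$.
\end{proof}

From now on $w=V_x^+$, unless stated otherwise.

\subsection{Proof of Proposition \ref{prop:spec}}\label{a:spec}

\begin{proof}
\emph{The first-passage semigroup.} Under the constant control $G_0$, define
\[
(S_h\psi)(p)=\E_{h,p}\big[e^{-\Lambda_\tau}\psi(p_\tau)\big],\qquad\psi\in C[0,1].
\]
The strong Markov property and translation invariance in $x$ make $(S_h)_{h\ge0}$ a positive semigroup. It is strongly continuous, since $\tau\to0$ in probability as $h\downarrow0$, uniformly in $p$. By Lemma \ref{lem:lin}, $S_h$ is compact for $h>0$. By \eqref{ruin}, $e^{-\theta_0h}\le\|S_h\|\le e^{-2\eta h}$.

We use the spectral decomposition of compact semigroups \cite[Section V.3]{EN}. For each $\gamma$, the generator has finitely many spectral values with real part at least $-\gamma$. They are eigenvalues with finite-dimensional generalized eigenspaces. The sum of these spaces has a closed invariant complement on which the growth bound is less than $-\gamma$.

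If $-\kappa$ is an eigenvalue with eigenfunction $\phi$, then $\operatorname{Re}\kappa\ge2\eta$ and $S_x\phi=e^{-\kappa x}\phi$. By Lemma \ref{lem:lin}, $\phi$ is smooth and $\cA_\kappa\phi=0$. Conversely, for $\kappa\in\cK$, It\^o's formula gives $S_x\phi_\kappa=e^{-\kappa x}\phi_\kappa$.

\emph{The eigenvalues are real and simple.} Write $e^{-\kappa x}\phi=e^{-\kappa z}\psi(y)$, with $\psi=e^{-\kappa y}\phi$. By \eqref{Lz}, $\cA\psi=\kappa(c-\bar u)\psi$. The operator $\cA$ is symmetric for the weight $\nu(y)=\exp(2\sigma^{-2}\int_0^y(D-c))$. This weight decays faster than any exponential, while $\psi$ and its derivatives are tame. Integration by parts gives
\begin{equation}\label{sign}
\kappa\int(c-\bar u)|\psi|^2\nu\dd y=-\int\big(\tfrac{\sigma^2}2|\psi'|^2+C|\psi|^2\big)\nu\dd y<0 .
\end{equation}
So $\kappa$ is real. The Wronskian of two such solutions is tame and is a multiple of $1/\nu$, so it vanishes.

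Suppose that $\cL_0(e^{-\kappa x}(x\phi+\tilde\phi))=0$ with $\tilde\phi\in C^\infty[0,1]$. Then $\tilde\psi=e^{-\kappa y}(y\phi+\tilde\phi)$ solves $(\cA-\kappa(c-\bar u))\tilde\psi=-(c-\bar u)\psi$. Integration against $\bar\psi\nu$ contradicts \eqref{sign}. Hence the eigenvalues are algebraically simple. The statement about the kernel in (ii) also follows, since applying $\p_x+\kappa$ to a solution lowers its degree by one.

\emph{Positivity.} The compact positive operator $S_1$ has positive spectral radius. By the Krein--Rutman theorem, this radius is an eigenvalue with a nonnegative eigenfunction. So $\cK\neq\emptyset$, and we may take $\phi_{\kappa_1}\ge0$.

Let $\phi_\kappa\ge0$ be any eigenfunction. It is positive on $(0,1)$ by uniqueness for ODEs. It is positive at the endpoints because $\phi_\kappa=e^\kappa S_1\phi_\kappa$ and $p_\tau\in(0,1)$. It is therefore comparable to the constant $1$, so $\|S_h\|$ is comparable to $e^{-\kappa h}$. This forces $\kappa=\kappa_1$ and proves (i).

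\emph{Surjectivity.} Let $0\ne F_0\in\cE_\alpha$, and let $\mathcal F$ be the finite-dimensional span of its $x$-translates. For $F\in\mathcal F$, put $\mathcal GF(x,p)=\E_{x,p}\int_0^\tau e^{-\Lambda_t}F(X_t,p_t)\dd t$, under $G_0$. By the strong Markov property,
\[
\widehat S_h(\psi,F)=\big(S_h\psi+\mathcal GF(h,\cdot),\ F(\cdot+h,\cdot)\big)
\]
is a semigroup on $C[0,1]\oplus\mathcal F$. It is strongly continuous, and compact for $h>0$.

The generator of translation on $\mathcal F$ has the single eigenvalue $-\alpha$. Hence the spectral projection of $(0,F_0)$ at $-\alpha$ has the form $(\psi,F_0)$. Its orbit is $e^{-\alpha x}$ times a polynomial in $x$. By Lemma \ref{lem:lin}, the first component $S_x\psi+\mathcal GF_0(x,\cdot)$ lies in $\cE_\alpha$, and $\cL_0$ maps it to $-F_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{a:main}

\begin{proof}
All $O(\cdot)$ bounds are uniform in $p$. For $\gamma\ge\eta$ with $\gamma\notin\Sigma$, let $P(\gamma)$ be the following statement: there are $V_\alpha\in\cE_\alpha$, $\alpha<\gamma$, satisfying \eqref{rec}, with
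\[
V-g-\sum_{\alpha<\gamma}V_\alpha=O(e^{-\gamma x}).
\]
Since $\kappa_1\ge2\eta$, \eqref{est} gives $P(\eta)$. We show that $P(\gamma)$ implies $P(\gamma')$ for each $\gamma'\in(\gamma,\gamma+\eta)\setminus\Sigma$, without changing the terms already found.

\emph{Step 1: the derivative of the remainder.} By Proposition \ref{prop:spec}(ii), choose any solutions $V_\alpha$ of \eqref{rec} for $\gamma<\alpha<\gamma'$. Their right sides involve only indices below $\gamma$. Put $\Psi=g+\sum_{\alpha<\gamma'}V_\alpha$ and $\rho=V-\Psi$. Taylor's formula, \eqref{rec} and \eqref{est} give
\[
\cL\Psi+f(\Psi_x)=O(e^{-\gamma'x}),\qquad\rho=O(e^{-\gamma x}),\qquad\rho_{xx}\ge-Ke^{-\eta x}.
\]
Compare $\rho_x^+$ with the forward and backward difference quotients of step $h\le1$. For $x\ge1$ this gives $|\rho_x^+|\le K(e^{-\gamma x}/h+he^{-\eta x})$. With $h=e^{-(\gamma-\eta)x/2}$,
\begin{equation}\label{interp}
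|\rho_x^+|^2\le Ke^{-(\gamma+\eta)x}.
\end{equation}

\emph{Step 2: the remainder almost follows the semigroup.} Let $u=-f'(\Psi_x)$. Then $u-\bar u$ and $\nabla u$ are $O(e^{-\eta x})$. So Lemma \ref{lem:lin} applies for all large $x_0$, with a constant independent of $x_0$. Use the feedback $G_{\Psi_x}$ until the hitting time $T$ of $x_0$, and put
\[
\varphi(x,p)=\E_{x,p}\big[e^{-\Lambda_T}\rho(x_0,p_T)\big].
\]
Subtract Dynkin's formula for $\Psi$ from \eqref{dynkin}. The resulting integrand is
\[
\big(f(w)-f(\Psi_x)-f'(\Psi_x)\rho_x^+\big)+\big(\cL\Psi+f(\Psi_x)\big),
\]
which is $O(e^{-\gamma'x})$ by \eqref{interp}. Hence $|\rho-\varphi|\le Ke^{-\gamma'x_0}$ for $x\ge x_0$.

For $x\ge x_0+1$, Lemma \ref{lem:lin} gives $|\nabla\varphi|\le Ke^{-\gamma x_0}$. There we have $\cL_0\varphi=(u-\bar u)\varphi_x=O(e^{-\gamma'x_0})$. Apply Dynkin's formula to $\varphi$ under $G_0$, stopped at the level $x_0+1$. Renaming this level $x$, we obtain, for all large $x$ and all $h\ge0$,
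\begin{equation}\label{almost}
\|\rho(x+h,\cdot)-S_h\rho(x,\cdot)\|_\infty\le Ke^{-\gamma'x}.
\end{equation}

\emph{Step 3: the new terms.} Decompose spectrally
\[
\rho(x,\cdot)=\sum_{\kappa\in\cK,\ \kappa<\gamma'}r_\kappa(x)\phi_\kappa+\tilde\rho(x).
\]
Choose $h$ such that $S_h$ has norm at most $\frac12e^{-\gamma'h}$ on the invariant complement. Iterating \eqref{almost} gives $\tilde\rho(x)=O(e^{-\gamma'x})$.

By \eqref{almost}, the oscillation of $e^{\kappa x}r_\kappa(x)$ on $[x,x+1]$ is $O(e^{-(\gamma'-\kappa)x})$. So this function has a limit $A_\kappa$, and $r_\kappa(x)=A_\kappa e^{-\kappa x}+O(e^{-\gamma'x})$. For $\kappa<\gamma$ we have $A_\kappa=0$, since $\rho=O(e^{-\gamma x})$. For $\gamma<\kappa<\gamma'$, add $A_\kappa e^{-\kappa x}\phi_\kappa$ to $V_\kappa$. This preserves \eqref{rec} below $\gamma'$ and proves $P(\gamma')$.

Thus $P(\gamma)$ holds for arbitrarily large $\gamma$. Together with \eqref{interp}, this gives \eqref{exp}.

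\emph{Step 4: proof of (i).} Under any control,
\[
f(0)\,\E\int_0^\tau e^{-\Lambda_t}\dd t=g(p)-\E\big[e^{-\Lambda_\tau}g(p_\tau)\big].
\]
By \eqref{kl}, $J$ is at most this quantity, with equality under $G_0$. Use the inequality if $f(0)>0$, and the equality if $f(0)<0$. In both cases \eqref{ruin} gives
\[
f(0)(g-V)\ge c_0e^{-\theta_0x}.
\]
So some $V_\alpha$ is nonzero. The first nonzero term solves $\cL_0V_\alpha=0$. By Proposition \ref{prop:spec}(ii), $\alpha\in\cK$ and $V_\alpha$ is a multiple of $e^{-\alpha x}\phi_\alpha$. The last display gives $f(0)V_\alpha\le0$, so $\alpha=\kappa_1$ by Proposition \ref{prop:spec}(i).

\emph{Step 5: proof of (ii).} Suppose that only finitely many $V_\alpha$ are nonzero, and let $\Psi=g+\sum_\alpha V_\alpha$. Fix $p$. The functions $E(x)=\Psi_x(x,p)$ and $F(x)=-\cL\Psi(x,p)$ are entire.

For large real $x$, the Taylor series of $f(E(x))$ converges absolutely when expanded in monomials $x^je^{-\alpha x}$. Grouping the terms by $\alpha$ and using \eqref{rec} gives $f(E(x))=F(x)$. By analytic continuation,
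\[
\int_0^ae^{u(1-E(x))/\lambda}\dd u=e^{F(x)/\lambda}\ne0\qquad\text{for all complex }x .
\]
So $E$ omits the values $1+2\pi\mathrm i\lambda j/a$ for all nonzero integers $j$. By Picard's little theorem $E$ is constant, which contradicts (i).

The coefficients of the $V_\alpha$ are analytic on $(0,1)$, by induction in the ODEs given by \eqref{rec}. So a nonzero $V_\alpha$ vanishes identically in $x$ for only countably many $p$. For $p$ outside a countable set, the expansion of $V(\cdot,p)$ therefore has infinitely many nonzero terms. Uniqueness of asymptotic expansions completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}\label{a:smooth}

\begin{proof}
We work in the variables $(x,y)$, with $v=v^\ep$, $w=v^\ep_x$, and $L$ as in \eqref{dx}.

\emph{Step 1: concavity.} By (H2), $f(0)\ge0$, so $v,w\ge0$. By (H1), \eqref{dp} and Lemma \ref{lem:cmp}, $v_p\ge0$. Thus $v_{xp}(0,\cdot)\ge0$. Now \eqref{bdry} and (H2) give $w_x(0,\cdot)\le0$.

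Suppose that $w(x',y)>w(x,y)$ for some $x'>x$ and some $y$. On $\{0\le x\le x'\}$ consider
\[
\Theta(x,x',y)=w(x',y)-w(x,y)-r\big(2x'-x+\Phi_1(y)\big).
\]
For all small $r>0$, it attains a maximum that is at least some fixed $d>0$. At a maximum point $x<x'$. Also $x>0$, because $\p_x\Theta\ge r$ at $x=0$. Hence $w_x(x,y)=r$ and $w_x(x',y)=2r$.

Apply to $\Theta$ the operator $\cL+\ep\p_{xx}$, with $\p_x$ replaced by $\p_x+\p_{x'}$. At the maximum, the result is at most $-\delta_*d$. By \eqref{dx}, it is at least
\[
-2rf'(w(x',y))+rf'(w(x,y))-rD\ge-r(a+|\mu_1|).
\]
This is impossible for small $r$. Together with \eqref{est}, we have $-K\le v_{xx}\le0$.

\emph{Step 2: a triangular system.} Call a function \emph{uniformly tame} if it is tame with constants independent of $\ep$. We prove by induction that all derivatives of $v$ of order at most $n$ are uniformly tame. The case $n=1$ follows from \eqref{est}.

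Let $Z=\p_y+D/\sigma^2$ and $\varphi_{ij}=\p_x^iZ^jv$. Then $\varphi_{ij}$ equals $\p_x^i\p_y^jv$ plus lower derivatives with bounded coefficients. By \eqref{Ly},
\[
\cL=\tfrac{\sigma^2}2(\p_x+Z)^2-cZ+Q(y),
\]
where $Q$ and its derivatives are tame. Hence $Z^j\cL-(\cL-jc')Z^j$ is a combination of $Z^0,\dots,Z^{j-1}$ with tame coefficients depending only on $y$.

Let $n=2$. The function $\varphi_{20}$ is bounded by Step 1. Applying $\p_xZ$ and $Z^2$ to \eqref{reg} shows that
\[
(L+f''(w)v_{xx}-c')\varphi_{11}\qquad\text{and}\qquad(L-2c')\varphi_{02}+f''(w)v_{xy}^2
\]
are uniformly tame. Both operators have the form \eqref{class}, since $v_{xx}\le0<c'$. At $x=0$, $\varphi_{11}$ is bounded by \eqref{est}, and $\varphi_{02}=0$. Lemma \ref{lem:cmp}(ii), applied first to $\varphi_{11}$ and then to $\varphi_{02}$, settles this case.

Let $n=i+j\ge3$, and assume the claim for $n-1$. Apply $\p_x^iZ^j$ to \eqref{reg}. In $\p_x^iZ^jf(w)-f'(w)\p_x\varphi_{ij}$, the only terms with a derivative of $v$ of order at least $n$ are
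\[
f''(w)\big(i\,v_{xx}\,\p_x^i\p_y^jv+j\,v_{xy}\,\p_x^{i+1}\p_y^{j-1}v\big).
\]
Therefore
\begin{equation}\label{tri}
\big(L+if''(w)v_{xx}-jc'\big)\varphi_{ij}=-jf''(w)v_{xy}\,\varphi_{i+1,j-1}+r_{ij},
\end{equation}
with $r_{ij}$ uniformly tame. The first term on the right is absent when $j=0$. The operator on the left again has the form \eqref{class}.

\emph{Step 3: boundary values.} The function $\varphi_{0,n-1}$ vanishes at $x=0$. By the preceding stage of the induction, $(L-(n-1)c')\varphi_{0,n-1}$ is uniformly tame. The second bound in Lemma \ref{lem:cmp}(ii) shows that $\p_x\p_y^{n-1}v$ is uniformly tame at $x=0$. Also $\p_y^nv=0$ there.

For $i\ge2$, apply $\p_x^{i-2}\p_y^j$ to \eqref{reg}. This expresses $(\frac{\sigma^2}2+\ep)\p_x^i\p_y^jv$ through $\p_x^{i-1}\p_y^{j+1}v$, $\p_x^{i-2}\p_y^{j+2}v$ and derivatives of order less than $n$. So all derivatives of order $n$ are uniformly tame at $x=0$.

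Now apply Lemma \ref{lem:cmp}(ii) to \eqref{tri} for $j=0,1,\dots,n$ in turn. This closes the induction. Letting $\ep\downarrow0$ shows that $V$ is smooth and $-K\le V_{xx}\le0$. The feedback drift is then Lipschitz in $x$, which gives strong uniqueness.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kink}}\label{a:kink}

The idea is that, without kinks, the marginal value obeys a parabolic maximum principle wherever $c+f'(w)$ has a fixed sign. In each example an explicit policy earns more than this principle permits.

\begin{lemma}\label{lem:touch}
Suppose that $V$ has no kink. Then $w$ is continuous on $H$. For $x>0$, the function $U(z,y)=V$ has continuous derivatives $U_z=w$, $U_y$, $U_{yy}$, and
\begin{equation}\label{fb}
\cA U+c\,U_z+f(U_z)=0 .
\end{equation}
Let $P=(z_0,y_0)$ be a point with $x>0$ at which $d:=c+f'(w)\ne0$. Then $w$ has neither a positive maximum nor a negative minimum at $P$ relative to a half-disc centred at $P$ and contained in $\{(z-z_0)d(P)\ge0\}$.
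\end{lemma}

\begin{proof}
By semiconvexity, the right derivative of $V$ is jointly upper semicontinuous, and the left derivative is jointly lower semicontinuous. This gives continuity for $x>0$. At $x=0$, note that $w(x,p)\ge w(0,p)-Kx$ and that $w(0,\cdot)$ is Lipschitz, both by \eqref{est}.

By \eqref{Lz}, equation \eqref{fb} holds in distributions. It is a regular ODE in $y$ with jointly continuous right side, which gives the stated regularity.

The quotients $w^h=(U(z+h,y)-U(z,y))/h$ solve $\cA w^h+d^hw^h_z=0$, where $w^h\to w$ and $d^h\to d$ locally uniformly. Suppose that $w$ has a positive maximum at $P$ on the half-disc. Then $w^h-(z-z_0)^2-(y-y_0)^4$ has maximum points $P_h\to P$ on it. At $P_h$,
\[
w^h_y=o(1),\qquad w^h_{yy}\le o(1),\qquad d^hw_z^h\le o(1).
\]
The equation gives $Cw(P)\le0$, a contradiction. The case of a negative minimum is symmetric.
\end{proof}

\begin{proof}[Proof of (i)]
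By \eqref{kl}, (H2) holds and $f(0)\ge R(\pi)>0$. Let $k=f(0)/\delta_1$, and let $\theta>0$ solve $\frac{\sigma^2}2\theta^2-\mu_1\theta=\delta_1$. Then $k\theta\to0$ as $\delta_1\to\infty$. Fix any $\delta_1$ so large that $\bar\mu+f'(3k\theta)<0$.

\emph{Step 1: upper bounds.} For $\delta_2<\delta_1$, set
\[
\Theta(p)=k+\frac{f(0)}{\delta_2}\Big(1-p+\frac{q_{12}}{\delta_2}\Big).
\]
From $C\ge\max(\delta_1p,\delta_2)$ and $-B\le q_{12}$ we get $\cA\Theta\le-f(0)$. Also $\Theta'\le0$ and $\delta_1\Theta\ge f(0)$. By \eqref{barrier}, $\tilde L((1-e^{-\theta x})\Theta)\le-f(0)$. Apply Lemma \ref{lem:cmp} to $v^\ep$ and then to $v_x^\ep$, and let $\ep\downarrow0$. This gives
\begin{equation}\label{top}
V\le(1-e^{-\theta x})\Theta,\qquad w\le\theta\Theta .
\end{equation}
Let $\psi(x)=2k(1-e^{-\theta x})$. For $y\ge0$ we have $C\ge\delta_1/2$. So \eqref{barrier} also gives
\begin{equation}\label{super}
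\cL\psi+f(\psi')\le\cL\psi+f(0)\le0\qquad\text{for }y\ge0 .
\end{equation}

\emph{Step 2: a lower bound.} Start from $x=y=1$ and use the constant control $\pi$. First consider the limiting model $\delta_2=q_{12}=q_{21}=0$. Its regime $I$ is a constant random variable, equal to $2$ with positive probability. In law, with a Brownian motion $W'$ independent of $I$,
\[
y_t=1+(\mu_I-\bar\mu)t+\sigma W'_t,\qquad X_t=1+(\mu_I-b(\pi))t+\sigma W'_t .
\]
On $\{I=2\}$, the belief $p_t\le e^{\beta y_t}$ decays exponentially, so $\sup_t\Lambda_t<\infty$. On this event $\tau=\infty$ with positive probability. Hence $J=\infty$ in the limiting model.

As $(\delta_2,q_{12},q_{21})\to0$, the solutions of \eqref{sde} converge locally uniformly in probability. By Fatou's lemma, there is $\ep_0\in(0,\delta_1)$ such that
\begin{equation}\label{large}
V>2k\quad\text{at }x=y=1,\qquad\text{whenever }\delta_2,q_{12},q_{21}<\ep_0 .
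\end{equation}
Fix any $\delta_2<\ep_0$. Then fix $y_2>1$ at which $f(0)(1-p)/\delta_2<k$. For all small $q_{12},q_{21}$ we have $\Theta\le2k$ at $y=y_2$, and
\begin{equation}\label{neg}
c(y)+f'(r)<0\qquad\text{for }y\le y_2,\ r\le3k\theta .
\end{equation}

\emph{Step 3: the contradiction.} Suppose that $V$ has no kink. Consider the triangle $\Omega=\{0\le x\le y\le y_2\}$, on which $-y_2\le z\le0$. On its side $y=y_2$, \eqref{top} gives $V\le\psi$ and $w\le2k\theta$.

Let $z^*$ be the least value of $z$ on $\Omega\cap\{w\ge3k\theta\}$, and let $z^*=0$ if this set is empty. Then $z^*>-y_2$. By continuity, $w\le3k\theta$ on $\Omega^*=\Omega\cap\{z\le z^*\}$.

A positive maximum of $V-\psi$ on $\Omega^*$ would occur at a point with $x>0$ and $y<y_2$. There $w\ge\psi'$, and $\cA(U-\psi)<0$ in the variables $(z,y)$. By \eqref{neg}, $cw+f(w)\le c\psi'+f(\psi')$. These inequalities contradict \eqref{fb} and \eqref{super}. Hence $V\le\psi$ on $\Omega^*$.

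It follows that $w\le\psi'(0)=2k\theta$ on the side $x=0$ of $\Omega^*$, including its endpoints by continuity. So a point of $\Omega^*$ with $w=3k\theta$ would have $x>0$ and $y<y_2$. Lemma \ref{lem:touch} and \eqref{neg} exclude such a point. Therefore $\Omega^*=\Omega$ and $V\le2k$ on $\Omega$, contrary to \eqref{large}.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $k>0$ with $\mu_2+f'(-k)>0$. Then $Dr+f(r)\le f(0)$ for $r\in[-k,0]$. Fix a density $\pi$ with $b(\pi)>\mu_2$ and $R(\pi)$ finite. Choose $\delta_1<\delta_2$ and $0<p_1<p_2<1$ such that
\begin{equation}\label{choice}
C(p_1)>|f(0)|/k,\qquad R(\pi)\big(1-e^{-3C(p_2)/(b(\pi)-\mu_2)}\big)>f(0).
\end{equation}
This is possible with $\delta_2$ large, $\delta_1$ small and $p_2$ near $1$. All limits below are as $\sigma\downarrow0$.

Since $B=O(\sigma)$ and $\sigma s=O(\sigma^{1/2})$, the belief converges to its initial value. The convergence is in probability, locally uniformly in time and uniformly in the initial value. In particular $g\to f(0)/C$ uniformly.

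\emph{Step 1: bounds on the value.} The control $G_0$ gives $V\ge g$, because $f(0)<0$. Fix $p$. Let $\chi\ge0$ be smooth and compactly supported in $[0,\infty)$, with $-k\le\chi'\le0$ and $\chi(0)=|f(0)|/C(p)$. Apply It\^o's formula to $g+\chi$, and use \eqref{kl} with $w=\chi'$. Under every control,
\[
J\le g(p)+\chi(x)+\frac{\sigma^2\|\chi''\|_\infty}{2\delta_1}-\E\big[e^{-\Lambda_\tau}(g(p_\tau)+\chi(0))\big].
\]
The last expectation is at most $\E\sup_te^{-\delta_1t}|g(p_t)-f(0)/C(p)|$ in absolute value, which tends to zero. Hence
\[
0\le V(x,p)-g(p)\le\chi(x)+o(1),\qquad\text{uniformly in }x .
\]
For $p=p_1$, \eqref{choice} lets us take $\chi=0$ on $[1,\infty)$.

For $p=p_2$, the constant control $\pi$ and \eqref{choice} give $\liminf(V-g)(3,p_2)>0$. On the other hand, $(V-g)(x_3,p_2)\to0$ for some fixed $x_3>3$. So there is $w_0\in(0,k)$ such that, for all small $\sigma$,
\begin{equation}\label{steep}
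w(x,p_2)\le-w_0\qquad\text{for some }x\ge3 .
\end{equation}

\emph{Step 2: semiconvexity uniform in $\sigma$.} Since $f(-r)/r\to a>\mu_2$ as $r\to\infty$, there is $K_1>0$ with $f(-K_1)\ge\mu_1K_1$ for all small $\sigma$. Then $-K_1x$ is a subsolution of \eqref{reg}. Lemma \ref{lem:cmp} gives $v^\ep\ge-K_1x$, and then $-K_1\le v^\ep_x\le0$. So $f''(v_x^\ep)\ge c_0$, independently of $\sigma$ and $\ep$.

As in Oleinik's one-sided estimate for conservation laws, put $\varphi=-v^\ep_{xx}-K_2(1+x^{-2})$. On $\{\varphi>0\}$, \eqref{dx} gives
\[
L\varphi\ge c_0K_2^2(1+x^{-2})^2-KK_2(x^{-3}+x^{-4})\ge0,
\]
for a large $K_2$ independent of $\sigma$ and $\ep$. By Lemma \ref{lem:cmp}(i), $\varphi\le0$. Thus $V_{xx}\ge-2K_2$ for $x\ge1$. Comparing with difference quotients and using Step 1, we get
\begin{equation}\label{flat}
\sup_{x\ge2}|w(x,p_1)|\to0 .
\end{equation}

\emph{Step 3: the contradiction.} Let $y_i$ correspond to $p_i$. As $\beta=\sigma^{-1/2}$, we have $0<y_2-y_1\to0$ and $c(y_1)\to\mu_2$. So for small $\sigma$, $c(y)+f'(-w_0)>0$ for all $y\ge y_1$.

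Suppose that $V$ has no kink, and let $\Omega=\{y\ge y_1,\ z\ge2-y_1\}$. The set $\Omega\cap\{w\le-w_0\}$ is nonempty by \eqref{steep}. It is compact, since $w\to0$ as $x=z+y\to\infty$ by \eqref{est}. It does not meet $\{y=y_1\}$, by \eqref{flat}.

At a point of this set with the largest $z$, the function $w$ equals $-w_0$ and has a minimum relative to a half-disc on the right. This contradicts Lemma \ref{lem:touch}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AT} S. Asmussen and M. Taksar, Controlled diffusion models for optimal dividend pay-out, \emph{Insurance Math. Econom.} 20 (1997), 1--15.
\bibitem{BGM} L. Bai, T. Gamage, J. Ma and G. Wang, Reinforcement learning for optimal dividend problem under diffusion model, arXiv:2309.10242.
\bibitem{DMR} A.-L. Dalibard, F. Marbach and J. Rax, Linear and nonlinear parabolic forward-backward problems, arXiv:2203.11067.
\bibitem{DA} T. De Angelis, Optimal dividends with partial information and stopping of a degenerate reflecting diffusion, \emph{Finance Stoch.} 24 (2020), 71--123.
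\bibitem{DF} B. de Finetti, Su un'impostazione alternativa della teoria collettiva del rischio, \emph{Trans. XVth Int. Congress of Actuaries} 2 (1957), 433--443.
\bibitem{DWYZ} S. Deng, J. Wang, X. Yu and J. Zhang, Policy iteration convergence for exploratory stochastic control with controlled diffusion, arXiv:2612.40236.
\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.
\bibitem{FS} C. Foias and J.-C. Saut, Linearization and normal form of the Navier--Stokes equations with potential forces, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 4 (1987), 1--47.
\bibitem{GLH} Z. Gao, Y. Lv and J. He, Reinforcement learning for dividend optimization in partially observed regime-switching diffusion model, arXiv:2601.20387.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
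\bibitem{He} F. H\'erau, Short and long time behavior of the Fokker--Planck equation in a confining potential and applications, \emph{J. Funct. Anal.} 244 (2007), 95--118.
\bibitem{Ho} L. H\"ormander, Hypoelliptic second order differential equations, \emph{Acta Math.} 119 (1967), 147--171.
\bibitem{HZ} S. Hu and Z. Zhou, Exploratory dividend optimization with entropy regularization, \emph{J. Risk Financial Manag.} 17 (2024), 25.
\bibitem{Ko} N. J. Korevaar, Convex solutions to nonlinear elliptic and parabolic boundary value problems, \emph{Indiana Univ. Math. J.} 32 (1983), 603--614.
\bibitem{LST} G. Leobacher, M. Sz\"olgyenyi and S. Thonhauser, Bayesian dividend optimization and finite time ruin probabilities, \emph{Stoch. Models} 30 (2014), 216--249.
\bibitem{SC} L. R. Sotomayor and A. Cadenillas, Classical and singular stochastic control for the optimal dividend policy when there is regime switching, \emph{Insurance Math. Econom.} 48 (2011), 344--354.
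\bibitem{Sz} M. Sz\"olgyenyi, Dividend maximization in a hidden Markov switching model, \emph{Stat. Risk Model.} 32 (2015), 143--158.
\bibitem{TZZ} W. Tang, Y. P. Zhang and X. Y. Zhou, Exploratory HJB equations and their convergence, \emph{SIAM J. Control Optim.} 60 (2022), 3191--3216.
\bibitem{Vi} C. Villani, Hypocoercivity, \emph{Mem. Amer. Math. Soc.} 202 (2009), no. 950.
\bibitem{WZZ} H. Wang, T. Zariphopoulou and X. Y. Zhou, Reinforcement learning in continuous time and space: a stochastic control approach, \emph{J. Mach. Learn. Res.} 21 (2020), 1--34.
\bibitem{W} W. M. Wonham, Some applications of stochastic differential equations to optimal nonlinear filtering, \emph{J. SIAM Ser. A Control} 2 (1964), 347--369.
\end{thebibliography}

\end{document}
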